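# LOO-ROLL, Crossed: The Exact Price of Curvature in Low-Rank Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

LOO-ROLL (Kaya & Hashemi, 2026) halves the mean squared error of EGGROLL by spending one fitness evaluation per direction instead of two. This guarantee is proved for affine fitness, where there is no curvature for a second evaluation to cancel. We determine how much of the gain can be kept under curvature and noise, allowing arbitrary dependence between population members. At a common radius, the better of antithetic and leave-one-out sampling is asymptotically minimax, with a switch exactly when the even and odd parts of the fitness have equal variance. Rank then matters far more than the affine model suggests. Independent rank-one directions inflate the worst-case curvature term by a factor of at least about $4{,}000$ at width $4096$. A crossed rank-one population lowers this factor to two, which is optimal. When radii and rollout counts are also free, the largest asymptotic gain over antithetic sampling is $2/(1+\theta)$ for $\theta\le\phi$ and $1+\phi^5/\theta^2$ otherwise. Here $\theta$ measures curvature times noise and $\phi=(\sqrt5-1)/2$. The minimax lower bounds follow from a sharp inequality for arbitrary finite-difference rules.

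## 1 Introduction

Evolution strategies (ES) estimate an ascent direction from the fitnesses of perturbed copies of a model. EGGROLL (Sarkar et al., 2026) makes these copies cheap by perturbing each weight matrix $W\in\mathbb R^{m\times n}$ in a low-rank direction $E$. Its antithetic implementation evaluates both $W+\sigma E$ and $W-\sigma E$, so $M$ evaluations explore $M/2$ directions.

Kaya & Hashemi (2026) instead use $M$ independent directions and a leave-one-out baseline. Their estimator, LOO-ROLL, is

$$
\widehat G^{\rm LOO}=\frac1{(M-1)\sigma}\sum_{i=1}^M E_i\,(F_i-\overline F), \tag{1}
$$

where $F_i$ is the fitness observed at $W+\sigma E_i$. In an affine model, they show that its mean squared error (MSE) is about half the antithetic MSE (their Proposition 5.2). In the same model, rank one adds only $0.098\%$ to the dense variance at width $4096$ (their Theorem 4.1).

An antithetic pair cancels the quadratic term of the fitness, whereas a baseline cancels only its average. Many designs lie between the two, including simplices, partly reflected pairs and populations with several radii. Three questions follow: *(i) can any population improve on both estimators, (ii) is rank one still nearly free under curvature, and (iii) what is the least error obtainable from $M$ evaluations?*

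We answer each with the exact leading constant. The common obstruction is that a rule resolving more than $M/2$ directions must either let curvature through or amplify noise.

**Contributions.**

- We prove a sharp inequality between the directions resolved, the curvature admitted and the noise amplified by any finite-difference rule (Theorem 2.1).
- We show that at a common radius, no population asymptotically beats the better of antithetic and leave-one-out sampling (Theorem 3.1).
- We show that independent rank-one directions make the curvature term grow with width, and we remove this growth by crossing the factors (Proposition 4.1 and Theorem 4.2).
- We find the minimax MSE on noisy quadratics, at rank one and at unrestricted rank. Under a Gaussian prior, the same limit applies to adaptive and nonlinear methods (Theorem 5.1 and Proposition 5.2).

**Related work.** Choromanski et al. (2018) study orthogonal directions and compare antithetic with forward differences. Berahas et al. (2022) bound the errors of the standard estimators, and Farzin et al. (2026) analyze spherical designs. Existing optimality results concern other regimes. Ma & Huang (2025) optimize the law of one direction as the radius vanishes. Lengyel et al. (2023) optimize a full simplex using knowledge of the Hessian. Lam et al. (2021) prove near-minimaxity of central differences when the Hessian is unrestricted and must therefore be cancelled exactly.

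The closest precedent for our inequality comes from experimental design, where the leakage of curvature into slopes is called aliasing (Box & Wilson, 1951). Webb (1968) and Margolin (1969) showed that removing it for $k$ two-level factors takes $2k$ runs. Theorem 2.1 gives the sharp cost of using fewer runs, for arbitrary points and weights. Its proof borrows the representation of vectors by anticommuting matrices from Tsirelson (1987). The crossed estimator combines the classical two-way analysis of variance with random orthonormal frames, which Yu et al. (2025) also use for zeroth-order fine-tuning.

## 2 The cost of cancelling curvature

Let $m,n\ge2$ and $d=mn$, and identify $\mathbb R^{m\times n}$ with $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix, operator or tensor.

A *design* is a random family $(x_i,y_i,b_i)_{i\le M}$ of displacements $x_i\in\mathbb R^d$, weights $y_i\in\mathbb R^d$ and rollout shares $b_i>0$ with $\sum_i b_i\le M$. Its joint law is arbitrary but does not depend on the fitness $f$. It returns

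$$
\widehat G=\sum_{i=1}^M y_iF_i,\qquad F_i=f(W+x_i)+\xi_i .
$$

Given the design, the errors $\xi_i$ are independent and centered, with variances $\tau^2/b_i$. Named estimators use $b_i=1$ unless stated otherwise.

The design is *calibrated* if $\sum_i y_i=0$ and $\mathbb E\sum_i y_ix_i^\top=I_d$, so that it ignores offsets and is unbiased on affine fitness. Before score standardization, EGGROLL, LOO-ROLL and their rank extrapolations are all calibrated. The design has *radius $\sigma$* if every $\|x_i\|$ lies in $\{0,\sigma\sqrt d\}$.

The response of a design to slope, curvature and noise is governed, respectively, by

$$
A=\sum_i y_ix_i^\top,\qquad B=\sum_i y_i\otimes x_i\otimes x_i,\qquad L=\sum_i\|y_i\|.
$$

The matrix $A$ has rank at most $M$. List its $M$ largest singular values as $a_1\ge\dots\ge a_M$, padding with zeros if necessary, and write $j'=M+1-j$.

**Theorem 2.1 (Aliasing inequality).** *For all vectors $x_1,\dots,x_M,y_1,\dots,y_M$,*

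$$
\Big(\sum_{j=1}^M(a_ja_{j'})^{2/3}\Big)^{3/2}\le \|B\|\,L. \tag{2}
$$

*If every $\|x_i\|$ lies in $\{0,\rho\}$ for some $\rho>0$, then also*

$$
\rho^2\sum_{j=1}^M a_ja_{j'}\le\|B\|^2. \tag{3}
$$

Appendix A.1 contains the proof. Suppose that a rule recovers $k\ge M/2$ slopes exactly, so that $A$ is an orthogonal projection of rank $k$. The inequalities become

$$
\|B\|L\ge(2k-M)^{3/2},\qquad \|B\|^2\ge\rho^2(2k-M).
$$

Both are sharp. Place $M-k$ antithetic pairs and $2k-M$ single points on orthogonal axes. At a common radius this gives equality in the second. Moving the pairs to infinity gives equality in the limit in the first.

The factor $L$ is needed as soon as the radii differ. Appendix A.3 constructs rules in an arbitrarily thin shell that recover $M-2$ slopes with $B$ arbitrarily small.

To convert the theorem into an error bound, put $\phi=(\sqrt5-1)/2$ and

$$
\Psi(\theta)=\begin{cases}1+\theta,&0\le\theta\le\phi,\\[2pt] \dfrac{2}{1+\phi^5/\theta^2},&\theta\ge\phi.\end{cases}
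$$

This function increases continuously from $1$ toward $2$.

**Corollary 2.2 (Cost of a direction).** *For $\alpha,\beta\ge0$,*

$$
\|A\|^2+\alpha\|B\|^2+\frac{\beta L^2}{M}\ \ge\ \Lambda\,\frac{(\operatorname{tr}A)^2}{M} \tag{4}
$$

*holds with $\Lambda=\Psi(2\sqrt{\alpha\beta})$. If every $\|x_i\|$ lies in $\{0,\rho\}$, it also holds with $\Lambda=1+\min\{1,\alpha\rho^2\}+\beta/\rho^2$.*

See Appendix A.2 for the proof.

## 3 Can any population beat both estimators?

Our first application needs no smoothness. Fix a symmetric law for $E$ with identity covariance and $\|E\|^2=d$. One example is $E=\sqrt d\,uv^\top$ with independent uniform unit vectors $u,v$, which is rank-one EGGROLL with normalized factors. The target is the mean field $\overline G=\sigma^{-1}\mathbb E[Ef(W+\sigma E)]$.

Let $\mathcal F(V_o,V_e)$ consist of all measurable $f$ with

$$
\operatorname{Var}\frac{f(W+\sigma E)-f(W-\sigma E)}{2\sigma}\le V_o,\qquad
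\operatorname{Var}\frac{f(W+\sigma E)+f(W-\sigma E)}{2\sigma}\le V_e .
$$

**Theorem 3.1 (Antithetic or leave-one-out).** *Let $M\ge2$ be even, let $V_o>0$, and put $S=V_o+\min\{V_o,V_e\}+\tau^2/\sigma^2$. Then*

$$
\frac dM S-V_o\ \le\ \inf\ \sup_{f\in\mathcal F(V_o,V_e)}\mathbb E\|\widehat G-\overline G\|^2\ \le\ \frac d{M-1}S,
$$

*where the infimum is over all calibrated designs of radius $\sigma$, of any rank. The upper bound is achieved by (1) if $V_e\le V_o$, and by independent antithetic pairs otherwise.*

Appendix B.2 contains the proof. For $M\le d/2$, the bounds differ by a factor $1+O(1/M+M/d)$. Thus the affine gain of two is the largest available. It decreases as $V_e$ grows, and once $V_e\ge V_o$ no design retains any of it to leading order. Both variances can be estimated from a single antithetic population.

## 4 LOO-ROLL leads to crossed populations

The even variance $V_e$ depends on the perturbation law. To see how, consider

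$$
f(W+x)=c+\langle G,x\rangle+\tfrac12\langle x,\mathcal Hx\rangle \tag{5}
$$

with $\mathcal H$ self-adjoint. Every symmetric law with identity covariance has mean field $G$ here. Dense spherical directions give $V_e\le\frac12\sigma^2\|\mathcal H\|^2$. Independent low-rank directions cannot approach the coefficient $\frac12$, whatever their law.

**Proposition 4.1 (Independent directions pay the width).** *Let $E$ be symmetric, with identity covariance, finite sixth moment and rank at most $r\le\min(m,n)$. For all $g,h>0$, there is a concave least-squares fitness with $\|G\|=g$ and $\|\mathcal H\|=h$ such that*

$$
\mathbb E\|\widehat G^{\rm LOO}-G\|^2\ge\frac dM\Big(g^2+\frac{m(n-r)}{2r(n+2)}\,\sigma^2h^2+\frac{\tau^2}{\sigma^2}\Big)-\frac{g^2}M .
$$

For $r=1$ and $m=n=4096$, the curvature coefficient exceeds $2046$. The cause is a part of $\langle uv^\top,\mathcal H\,uv^\top\rangle$ that depends on only one of the two factors. Members that share this factor can cancel that part for one another.

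Let $2\le p\le\min(m,n)$. Draw independent uniform orthonormal frames $U=(u_1,\dots,u_p)$ in $\mathbb R^m$ and $V=(v_1,\dots,v_p)$ in $\mathbb R^n$. Evaluate the $p^2$ points $W+\sigma\sqrt d\,u_iv_j^\top$ and collect the results in a $p\times p$ matrix $F$. With $\Pi=I_p-\mathbf 1\mathbf 1^\top/p$ and $K=(p-1)^2$, define the *crossed estimator*

$$
\widehat G^\times=\frac{\sqrt d}{\sigma K}\,U\,\Pi F\Pi\,V^\top . \tag{6}
$$

Every member still has rank one. The single baseline has become a row baseline and a column baseline.

View $\mathcal H$ as an operator on $\mathbb R^m\otimes\mathbb R^n$. Let $\mathcal H^\circ$ be its orthogonal projection onto the span of the products $P\otimes R$ with $P$ and $R$ symmetric and traceless.

**Theorem 4.2 (Exact error of the crossed estimator).** *For every integrable fitness, $\widehat G^\times$ is unbiased for the mean field of $E=\sqrt d\,uv^\top$. For the fitness (5),*

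$$
\mathbb E\|\widehat G^\times-G\|^2=\frac dK\Big(\|G\|^2+\chi^\circ\sigma^2\|\mathcal H^\circ\|^2+\frac{\tau^2}{\sigma^2}\Big)-\|G\|^2,
$$

*where $\chi^\circ=d^2/[(m-1)(m+2)(n-1)(n+2)]\le1$.*

Appendix C proves both results. Crossing uses $1+O(1/p)$ evaluations per direction and removes the width from the curvature coefficient. A least-squares layer has $\mathcal H=I_m\otimes R$ and hence $\mathcal H^\circ=0$, so its curvature is cancelled exactly without any antithetic partner.

## 5 How far can the estimator be improved?

Let $\mathcal R$ be the least worst-case MSE of a calibrated design over all quadratics (5) with $\|G\|\le g$ and $\|\mathcal H\|\le h$. We consider four classes of designs. The displacements may have rank at most one or any rank, and the design may have radius $\sigma$ or arbitrary radii. Set

$$
\chi=\frac{mn}{(m+1)(n+1)}\ \ \text{at rank one},\qquad \chi=\frac d{2(d+1)}\ \ \text{at unrestricted rank}.
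$$

**Theorem 5.1 (Minimax error).** *Let $g>0$ and $h,\tau\ge0$, and define*

$$
\Lambda=\begin{cases}
1+\min\Big\{1,\dfrac{\chi\sigma^2h^2}{g^2}\Big\}+\dfrac{\tau^2}{\sigma^2g^2}&\text{at radius }\sigma,\\[8pt]
\Psi(\theta)\ \text{ with }\ \theta=\dfrac{2\sqrt\chi\,h\tau}{g^2}&\text{for arbitrary radii.}
\end{cases}
$$

*There is an absolute constant $C$ such that, in each class and for $4\le M\le\min(m,n)^2$,*

$$
\frac dM\Lambda g^2\ \le\ \mathcal R+g^2\ \le\ \Big(1+\frac C{\sqrt M}\Big)\frac dM\Lambda g^2 .
$$

*The lower bound holds for every $M$.*

Appendices B.1 and D prove the two bounds. Since $\chi\approx1$ at rank one and $\chi\approx\frac12$ otherwise, the unavoidable cost of rank one is a factor of two on the curvature term. Table 1 evaluates the formulas at the width used by Kaya and Hashemi.

**Table 1.** Worst-case MSE at rank one and radius $\sigma$, in units of $dg^2/M$, for $m=n=4096$, $M=256$ and $\tau=0$.

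| $\sigma^2h^2/g^2$ | Antithetic | Independent LOO | Crossed | Lower bound for all designs |
|---|---|---|---|---|
| $0$ | $2.00$ | $1.00$ | $1.14$ | $1.00$ |
| $10^{-3}$ | $2.00$ | $\ge3.04$ | $1.14$ | $1.00$ |
| $10^{-1}$ | $2.00$ | $\ge205$ | $1.25$ | $1.10$ |
| $2$ | $2.00$ | $\ge4093$ | $3.41$ | $2.00$ |

The classes with arbitrary radii include EGGROLL's unnormalized Gaussian products. In these classes, antithetic pairs can suppress noise by using a large radius, which gives them the constant $2$. The largest possible gain over them is therefore $2/\Psi(\theta)$.

For $\theta\le\phi$, a one-sided population at a tuned radius attains this gain. For $\theta>\phi$, a mixture attains it. A fraction $(\phi/\theta)^2$ of the members are one-sided and receive almost all the rollouts, while the others form distant antithetic pairs.

The same constant limits methods that choose points sequentially or process scores nonlinearly. Let $\mathcal S$ be the span of the operators $xx^\top$ over displacements of the allowed rank.

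**Proposition 5.2 (Adaptive and nonlinear methods).** *Let $G\in\mathbb R^d$ and $\mathcal H\in\mathcal S$ be independent centered isotropic Gaussians with $\mathbb E\|G\|^2=g^2$ and $\mathbb E\|\mathcal H\|^2=h^2$. Let $c=0$, and let the noise be Gaussian with $\tau>0$. In each of the four classes, every estimate based on $M$ adaptively chosen displacements and shares satisfies*

$$
\mathbb E\|\widehat G-G\|^2\ge g^2\Big(1-\frac M{d\Lambda}\Big).
$$

See Appendix B.3 for the proof.

## 6 Conclusion

The factor of two obtained by LOO-ROLL is optimal for affine fitness. Theorems 3.1 and 5.1 give the part of it that survives curvature and noise. For a given Hessian norm, independent rank-one directions with a single baseline can fall far short of that limit. Crossed directions, combined with antithetic pairs where needed, attain it.

These results concern the error of one update to one matrix. We ran no training experiments, and the crossed update has rank at most $p-1$, which may matter beyond MSE. The optimal mixture also treats rollouts as divisible and uses the quadratic model at large radii. If the radii are free but all shares must be equal, the constant lies between $\Psi(\theta)$ and $\min\{1+\theta,2\}$. These agree for $\theta\le\phi$ and always differ by less than $9.1\%$. We leave that gap open.

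## Appendix A. Proofs and an example for the aliasing inequality

### A.1 Proof of Theorem 2.1

Write $s_j(\cdot)$ for singular values in decreasing order, padded with zeros. We use the Gel'fand–Naimark inequality (Bhatia, 1997, Theorem III.4.5). For $N\times N$ matrices $P,Q$ and any $J\subseteq\{1,\dots,N\}$, it states that

$$
\prod_{j\in J}s_j(PQ)\le\prod_{j\le|J|}s_j(P)\prod_{j\in J}s_j(Q).
$$

By transposition, the same bound holds for $QP$.

**Step 1: scalar multipliers.** Take vectors $u_1,\dots,u_N,v_1,\dots,v_N$ and nonzero reals $t_1,\dots,t_N$. Put $C_k=\sum_\ell t_\ell^k\,u_\ell v_\ell^\top$ for $k\in\{-1,0,1\}$. We claim that, for every $\kappa>0$,

$$
\sum_{j=1}^N\big(s_j(C_0)\,s_{N+1-j}(C_0)\big)^\kappa\le\sum_{j=1}^N\big(s_j(C_{-1})\,s_j(C_1)\big)^\kappa. \tag{7}
$$

Embed each of the two spans isometrically in $\mathbb R^N$. Then $C_k=UT^kV^\top$ with $U,V$ square and $T=\operatorname{diag}(t_\ell)$. By continuity we may assume that $U$ and $V$ are invertible. In that case

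$$
C_0=C_{-1}\,C_0^{-1}\,C_1 .
$$

Apply the Gel'fand–Naimark inequality twice, and use $s_j(C_0^{-1})=1/s_{N+1-j}(C_0)$. For every $J$, this gives

$$
\prod_{j\in J}s_j(C_0)\,s_{N+1-j}(C_0)\le\prod_{j\le|J|}s_j(C_{-1})\,s_j(C_1).
$$

The logarithms of the factors on the left are therefore weakly majorized by those on the right. Summing the increasing convex function $z\mapsto e^{\kappa z}$ proves (7).

**Step 2: vector multipliers.** Let $q=2^d$. With $Z=\operatorname{diag}(1,-1)$ and $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, the matrices

$$
\gamma_k=Z^{\otimes(k-1)}\otimes X\otimes I_2^{\otimes(d-k)},\qquad 1\le k\le d,
$$

are real symmetric involutions that anticommute. Hence $\gamma(z)=\sum_kz_k\gamma_k$ satisfies

$$
\gamma(z)^2=\|z\|^2I_q,\qquad \operatorname{tr}\big(\gamma(z)\gamma(\tilde z)\big)=q\langle z,\tilde z\rangle .
$$

Set $\Gamma_i=\gamma(x_i)$ if $x_i\ne0$, and $\Gamma_i=I_q$ otherwise. Define

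$$
C_k=\sum_{i=1}^M y_ix_i^\top\otimes\Gamma_i^{\,k}.
$$

Diagonalizing each $\Gamma_i$ puts these matrices in the form of Step 1, with $N=qM$.

Since $C_0=A\otimes I_q$, the left side of (7) equals $q\sum_j(a_ja_{j'})^\kappa$. Moreover,

$$
\|C_1\|^2=q\sum_{i,l}\langle y_i,y_l\rangle\langle x_i,x_l\rangle^2=q\|B\|^2,\qquad \sum_js_j(C_{-1})\le qL .
$$

The last bound is the triangle inequality for the nuclear norm, because $\Gamma_i^{-1}$ has $q$ singular values equal to $1/\|x_i\|$ when $x_i\ne0$.

For $\kappa=2/3$, Hölder's inequality bounds the right side of (7) by $(qL)^{2/3}(q\|B\|^2)^{1/3}$. This proves (2). If all nonzero $x_i$ have norm $\rho$, then $C_{-1}=C_1/\rho^2$, and $\kappa=1$ proves (3). ∎

### A.2 Proof of Corollary 2.2

Let $\mathcal C$ denote the left side of (4), and recall that $|\operatorname{tr}A|\le\sum_ja_j$.

**Common radius.** Cauchy–Schwarz gives $\|A\|^2\ge(\operatorname{tr}A)^2/M$. By (3),

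$$
\|A\|^2+\frac{\|B\|^2}{\rho^2}\ge\frac12\sum_j(a_j+a_{j'})^2\ge\frac{2(\operatorname{tr}A)^2}M .
$$

Combine these two bounds with weights $1-\lambda$ and $\lambda$, where $\lambda=\min\{1,\alpha\rho^2\}$. Together with $L\ge|\operatorname{tr}A|/\rho$, this proves the claim.

**Arbitrary radii.** Put $\theta=2\sqrt{\alpha\beta}$. The case $\theta=0$ is Cauchy–Schwarz, so assume $\theta>0$. Define

$$
s=\min\{1,\phi/\theta\},\qquad \omega=\frac1{1+\theta s},\qquad \mu=\tfrac32(1-\omega)\,\omega^{-1/3}=\tfrac32\theta s\,\omega^{2/3}.
$$

Since $\phi+\phi^2=1$, we have $\omega\ge\phi$ and $\omega+\omega^2\ge1$. We first show that, for all $u,v\ge0$,

$$
u+v-\tfrac12(u^2+v^2)-\mu(uv)^{2/3}\le\tfrac12(\omega+\omega^2). \tag{8}
$$

With $z=\sqrt{uv}$ and $w=u+v\ge2z$, the left side equals $w-w^2/2+z^2-\mu z^{4/3}$.

- If $z\ge\frac12$, it is at most $2z-z^2-\mu z^{4/3}$. This function is concave and is stationary at $z=\omega$, where it equals $\frac12(\omega+\omega^2)$.
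- If $z\le\frac12$, it is at most $\frac12+z^2-\mu z^{4/3}$. This function is convex in $z^{4/3}$, so it is largest at an endpoint. At $z=0$ it equals $\frac12\le\frac12(\omega+\omega^2)$. At $z=\frac12$ it agrees with the function in the previous case.

This proves (8). Now put $\zeta=M^{-1}\sum_j(a_ja_{j'})^{2/3}$. By the arithmetic–geometric mean inequality and (2),

$$
\alpha\|B\|^2+\beta L^2/M\ge\theta\,\|B\|L/\sqrt M\ge\theta M\zeta^{3/2}.
$$

Averaging (8) over the pairs $(a_j,a_{j'})$ therefore gives

$$
\frac{2\operatorname{tr}A-\mathcal C}M\le\tfrac12(\omega+\omega^2)+\mu\zeta-\theta\zeta^{3/2}\le\tfrac12\big(\omega+\omega^2+\theta s^3\omega^2\big).
$$

The last step uses $\frac32t\zeta\le\zeta^{3/2}+\frac12t^3$ with $t=s\omega^{2/3}$.

If $\theta\le\phi$, then $s=1$ and the right side is $1/(1+\theta)$. Otherwise $\omega=\phi$ and it is $\frac12(1+\phi^5/\theta^2)$. In both cases it equals $1/\Psi(\theta)$.

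Finally, multiplying every $y_i$ by a real number $\lambda$ gives $2\lambda\operatorname{tr}A-\lambda^2\mathcal C\le M/\Psi(\theta)$. Maximizing over $\lambda$ proves (4). ∎

### A.3 An example in a thin shell

Let $4\le M\le d+2$ and choose distinct $t_1,\dots,t_M\in(1,1+\delta)$. Vandermonde matrices are invertible, so there are numbers $w_{ji}$ with $\sum_iw_{ji}t_i^{1-l}=\delta_{jl}$ for $-1\le j,l\le M-2$. Take orthonormal vectors $e_j$ indexed by $I=\{0,2,3,\dots,M-2\}$, and set

$$
x_i=\sum_{j\in I}\varepsilon^jt_i^{1-j}e_j,\qquad y_i=\sum_{j\in I}\varepsilon^{-j}w_{ji}e_j .
$$

Then $A$ is an orthogonal projection of rank $M-2$, and $\sum_iy_i=0$ because $1\notin I$. For small $\varepsilon$, all radii lie in $(1,1+\delta)$.

The entries of $B$ are $B_{jkl}=\varepsilon^{k+l-j}\sum_iw_{ji}t_i^{2-k-l}$. Such an entry equals $\varepsilon\,\delta_{j,k+l-1}$ if $k+l\le M-1$, and is $O(\varepsilon^2)$ otherwise. Thus $B\to0$ as $\varepsilon\to0$.

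## Appendix B. Proofs of the error bounds

### B.1 Proof of the lower bound in Theorem 5.1

Let $D=\dim\mathcal S$. At unrestricted rank, $\mathcal S$ consists of all symmetric operators and $D=d(d+1)/2$. At rank one, it is spanned by the products $uu^\top\otimes vv^\top$, and $D=m(m+1)n(n+1)/4$. In both cases $\chi=d^2/(4D)$.

Take $c=0$. Let $G$ and $\mathcal H\in\mathcal S$ be independent and centered, with covariances $(g^2/d)I$ and $(h^2/D)I_{\mathcal S}$. For a fixed realization of the design,

$$
\widehat G-G=(A-I)G+\tfrac12\sum_iy_i\langle x_ix_i^\top,\mathcal H\rangle+\sum_iy_i\xi_i .
$$

The three terms are uncorrelated, so

$$
\mathbb E\|\widehat G-G\|^2=\frac{g^2}d\|A-I\|^2+\frac{h^2}{4D}\|B\|^2+\tau^2\sum_i\frac{\|y_i\|^2}{b_i}.
$$

By Cauchy–Schwarz, the last sum is at least $L^2/M$. Apply Corollary 2.2 with $\alpha=\chi h^2/(dg^2)$ and $\beta=d\tau^2/g^2$, taking $\rho^2=\sigma^2d$ when the radius is prescribed. With $\Lambda$ as in Theorem 5.1, this yields

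$$
\mathbb E\|\widehat G-G\|^2\ge\frac{g^2}d\Big(d-2\operatorname{tr}A+\frac\Lambda M(\operatorname{tr}A)^2\Big). \tag{9}
$$

A calibrated design has $\mathbb E\operatorname{tr}A=d$. By Jensen's inequality, its average MSE is at least $d\Lambda g^2/M-g^2$. Taking $G$ and $\mathcal H$ uniform on the spheres of radii $g$ and $h$ proves the bound. ∎

### B.2 Proof of Theorem 3.1

**Lower bound.** Use Appendix B.1 at unrestricted rank, with $g^2=V_o$ and $\chi\sigma^2h^2=V_e$. It suffices to find a prior with the required covariances that is supported in $\mathcal F(V_o,V_e)$.

Take $G$ uniform on the sphere of radius $g$, so that the odd variance is $V_o$. The quadratic form $\mathcal H\mapsto\mathbb E\langle E,\mathcal HE\rangle^2$ on $\mathcal S$ has trace $\mathbb E\|E\|^4=d^2$. Let $H_1,\dots,H_D$ be an orthonormal eigenbasis of this form, and take $\mathcal H=hD^{-1/2}\sum_k\epsilon_kH_k$ with independent uniform signs. For every choice of signs, the even variance is at most $\sigma^2h^2d^2/(4D)=V_e$. Each of these quadratics has $\overline G=G$, so the lower bound follows.

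**Upper bound.** Independent antithetic pairs have MSE at most $(d/M)(2V_o+\tau^2/\sigma^2)$.

For (1), put $\eta_i=(F_i-\mathbb EF_i)/\sigma$. We use the decomposition from the proof of Proposition 5.2 of Kaya & Hashemi (2026):

$$
\widehat G^{\rm LOO}-\overline G=\frac1M\sum_i(E_i\eta_i-\overline G)-\frac1{M(M-1)}\sum_{i<j}(E_i\eta_j+E_j\eta_i).
$$

The pairs $(E_i,\eta_i)$ are independent and centered, so all summands are uncorrelated. Hence

$$
\mathbb E\|\widehat G^{\rm LOO}-\overline G\|^2=\frac{\mathbb E[\|E\|^2\eta^2]-\|\overline G\|^2}M+\frac{d\,\mathbb E\eta^2+\|\overline G\|^2}{M(M-1)}. \tag{10}
$$

When $\|E\|^2=d$, this is at most $d\,\mathbb E\eta^2/(M-1)$. The odd and even parts are uncorrelated, so $\mathbb E\eta^2\le V_o+V_e+\tau^2/\sigma^2$. ∎

### B.3 Proof of Proposition 5.2

We use the standard observation that adaptivity does not change the form of a Gaussian posterior (Traub et al., 1988). Condition on the internal randomness of the method. Each query is then a function of earlier observations. The likelihood of the transcript, as a function of $(G,\mathcal H)$, is thus the same as if the realized queries had been fixed in advance.

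For fixed queries, the posterior mean is linear in the observations, and the posterior covariance does not depend on them. The trace of the posterior covariance of $G$ therefore equals the least average MSE over all weights $y_i$. Inequality (9) holds for all weights, and minimizing its right side over $\operatorname{tr}A$ gives $g^2(1-M/(d\Lambda))$. This bounds the conditional MSE of every estimate from below, given any transcript. ∎

## Appendix C. Proofs for low-rank populations

### C.1 Proof of Proposition 4.1

Let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ be independent uniform unit vectors, and take

$$
f(W+x)=-\frac h{2\sqrt m}\Big\|xv-\frac{g\sqrt m}h\,u\Big\|^2 .
$$

Here $x$ is read as an $m\times n$ matrix. Then $G=g\,uv^\top$ and $\|\mathcal H\|=h$. In the notation of (10),

$$
\eta=g\,u^\top Ev-\frac{\sigma h}{2\sqrt m}\big(\|Ev\|^2-m\big)+\frac\xi\sigma .
$$

Fix $E$. The fourth moments of the uniform sphere and the bound $\|E^\top E\|^2\ge\|E\|^4/r$ give

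$$
\operatorname{Var}_v\|Ev\|^2=\frac2{n(n+2)}\Big(\|E^\top E\|^2-\frac{\|E\|^4}n\Big)\ge\frac{2(n-r)}{rn^2(n+2)}\|E\|^4 .
$$

Averaging over $u$ and $\xi$ removes the cross terms, so

$$
\mathbb E_{u,v,\xi}\,\eta^2\ge g^2\frac{\|E\|^2}d+\frac{m(n-r)}{2r(n+2)}\,\sigma^2h^2\,\frac{\|E\|^4}{d^2}+\frac{\tau^2}{\sigma^2}.
$$

Multiply by $\|E\|^2$ and use $\mathbb E\|E\|^{2k}\ge d^k$ for $k=1,2,3$. The first term of (10) then gives the stated bound on average over $(u,v)$, and hence for some choice of $(u,v)$. ∎

### C.2 Proof of Theorem 4.2

Expanding (6) gives

$$
\widehat G^\times=\frac{\sqrt d}{\sigma K}\sum_{i,j,k,l}\Pi_{ki}F_{ij}\Pi_{jl}\,u_kv_l^\top .
$$

If $k\ne i$, changing the sign of $u_k$ preserves the law of the frames and the point evaluated in $F_{ij}$. Such a term has mean zero, and so does a term with $l\ne j$. The remaining coefficients sum to $p^2(1-1/p)^2=K$. This proves unbiasedness.

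Next, $\|\widehat G^\times\|^2=d\,\|\Pi F\Pi\|^2/(\sigma K)^2$. For the fitness (5),

$$
\Pi F\Pi=\sigma\sqrt d\;\Pi U^\top GV\Pi+\frac{\sigma^2d}2\,\Pi Q\Pi+\Pi\,\Xi\,\Pi,
$$

where $Q_{ij}=\langle\mathcal H,u_iu_i^\top\otimes v_jv_j^\top\rangle$ and $\Xi$ is the noise matrix. The three terms are orthogonal in $L^2$, by the symmetry $U\mapsto-U$ and because the noise is centered.

We have $\mathbb E[U\Pi U^\top]=\frac{p-1}mI_m$, and similarly for $V$. The first term therefore has second moment $\sigma^2K\|G\|^2$. The third has second moment $K\tau^2$.

For the middle term, $(\Pi Q\Pi)_{ij}=\langle\mathcal H,P_i\otimes R_j\rangle$, where

$$
P_i=u_iu_i^\top-\tfrac1pUU^\top,\qquad R_j=v_jv_j^\top-\tfrac1pVV^\top .
$$

The matrix $P_i$ is symmetric and traceless, with $\|P_i\|^2=1-1/p$, and its law is invariant under orthogonal conjugation. The symmetric traceless matrices form an irreducible representation of $O(m)$ of dimension $D_m=(m-1)(m+2)/2$. The second-moment operator of $P_i$ is therefore $(1-1/p)/D_m$ times the identity on that space. The same reasoning applies to the independent matrix $R_j$. Thus

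$$
\mathbb E\|\Pi Q\Pi\|^2=\frac{K\,\|\mathcal H^\circ\|^2}{D_mD_n}.
$$

Since $\chi^\circ=d^2/(4D_mD_n)$, adding the three contributions and subtracting $\|G\|^2$ completes the proof. ∎

## Appendix D. Proof of the upper bound in Theorem 5.1

Draw a random orthonormal basis of $\mathbb R^d$. At rank one, use $\{u_iv_j^\top\}$ for independent uniform orthonormal bases of $\mathbb R^m$ and $\mathbb R^n$. At unrestricted rank, use a uniform orthonormal basis. We build two calibrated blocks from this basis, both unbiased on quadratics. Unused evaluations receive weight zero.

**One-sided block.** Given a real number $M_1\in[4,M]$, this block uses at most $M_1$ basis directions, each with share $b$. At rank one it is (6) with $p=\lfloor\sqrt{M_1}\rfloor$.

At unrestricted rank it is $\sqrt d\,U\Pi F/(\sigma K)$. Here $U$ consists of $p=\lfloor M_1\rfloor$ basis vectors, $F\in\mathbb R^p$ lists their fitnesses, and $K=p-1$. The computation in Appendix C.2, with one frame in place of two, gives the curvature coefficient $d^2/[2(d-1)(d+2)]\le\frac12$.

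In either case, $K\ge\max\{1,M_1-4\sqrt{M_1}\}$ and the second moment is at most

$$
\frac dK\Big(\|G\|^2+\chi'\sigma^2h^2+\frac{\tau^2}{b\sigma^2}\Big). \tag{11}
$$

Here $\chi'=1$ at rank one and $\chi'=\frac12$ otherwise. Because $M\le\min(m,n)^2$, we have $\chi'\le(1+M^{-1/2})^2\chi$.

**Antithetic block.** Averaging central differences along $J$ basis directions, with share $b$ per evaluation, gives the second moment

$$
\frac dJ\Big(\|G\|^2+\frac{\tau^2}{2b\sigma^2}\Big). \tag{12}
$$

In every construction below, the coefficient of $\|G\|^2$ in the second moment is at least $d/M\ge1$. The worst-case MSE therefore occurs at $\|G\|=g$.

**Radius $\sigma$.** Take $b=1$ and use the better of (11) with $M_1=M$ and (12) with $J=\lfloor M/2\rfloor$. This gives the stated bound.

**Arbitrary radii.** A distant antithetic block is always within a constant factor of the lower bound, so we may assume that $M$ is large. Put $s=\min\{1,\phi/\theta\}$, with $s=1$ if $\theta=0$, and fix $\delta\in(0,1)$. On disjoint sets of basis directions, place:

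- a one-sided block with $M_1=s^2M$ and $b=(1-\delta)/s^2$, omitting it and setting $K=0$ if $M_1<4$;
- an antithetic block with $J=\lfloor(1-s^2)M/2\rfloor$ and $b=\delta$, omitting it if $J=0$.

This respects both the evaluation budget and the rollout budget. Optimize the first radius, send the second to infinity, and then let $\delta\to0$. The bounds (11) and (12) tend to

$$
S_1=\frac{dg^2}K(1+\theta's),\qquad S_2=\frac{dg^2}J,\qquad\text{where }\ \theta'=\theta\sqrt{\chi'/\chi}\le(1+M^{-1/2})\,\theta .
$$

The two estimates lie in orthogonal subspaces. Their convex combination with weights proportional to $1/S_1$ and $1/S_2$ thus has limiting second moment at most $(1/S_1+1/S_2)^{-1}$. It follows that

$$
\frac{dg^2}{\mathcal R+g^2}\ge\frac K{1+\theta's}+J\ge M\Big(\frac{s^2}{1+\theta s}+\frac{1-s^2}2\Big)-O(\sqrt M).
$$

Since $2\phi-1=\phi^3$, the bracket equals $1/\Psi(\theta)$, which is at least $\frac12$. This proves the bound. ∎

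**Equal shares.** Either block alone can use $b=1$, so equal shares attain the constant $\min\{1+\theta,2\}$. Its ratio to $\Psi(\theta)$ is $1$ on $[0,\phi]$, is convex on $[\phi,1]$, and equals $1+\phi^5/\theta^2$ for $\theta\ge1$. The ratio is therefore at most $1+\phi^5<1.091$, as stated in Section 6.
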